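# The Precision Cost of Parameter Freezing in Gaussian-Initialized VQE on a Qubit Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

TITAN lowers the cost of the variational quantum eigensolver (VQE) by leaving selected parameters at their initial values. We study how far any such rule can go at high precision. Our setting is the $R_X$–$R_Y$–CZ ansatz on an open chain of $N$ qubits, with even depth $L$ and Gaussian initialization of variance $\Theta(1/L)$. We consider nearest-neighbor Hamiltonians that obey a power-law bound on the low-temperature free energy, including the ferromagnetic Heisenberg and transverse-field Ising chains. For small $\varepsilon\ge N^{-2}$, reaching energy error $\varepsilon$ per qubit requires, with high probability, changing

$$\Omega\Big(N\min\big\{L,\;e^{c\sqrt{\log(1/\varepsilon)}}\big\}\big/\log^3(L/\varepsilon)\Big)$$

parameters, even when they are chosen after seeing the initialization. Conversely, a fixed set of $e^{O(\sqrt{\log(1/\varepsilon)})}$ layers can cancel all frozen layers to this accuracy. For the Heisenberg ferromagnet with $L=N$ and unit total energy error, the optimal number of trainable parameters is therefore $Ne^{\Theta(\sqrt{\log N})}$, although a ground state is a product state. The results are asymptotic and concern which states are reachable, whatever the optimizer.

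## 1 Introduction

A parameter-shift gradient step in VQE uses two circuit evaluations per trainable angle, so it pays to train as few angles as possible. Peng et al. [1] proposed TITAN, a neural network that predicts which angles can be frozen before optimization starts, and reported 40–60% fewer circuit evaluations. Their method is built around Gaussian initialization with variance $O(1/L)$, which avoids barren plateaus [1, Theorem 1], [2].

These two ingredients interact. A frozen angle keeps its random value, so the frozen gates form a random circuit for which the trainable gates must compensate. Each frozen gate is close to the identity, and the variance accumulated on a wire is bounded. One might therefore expect about $\log(1/\varepsilon)$ trainable angles per qubit to remove their effect up to error $\varepsilon$. How many would a perfect predictor need?

We show that the right scale is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, which exceeds every power of $\log(1/\varepsilon)$. All results concern the $R_X$–$R_Y$–CZ ansatz of even depth on an open chain.

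Our first contribution is a lower bound for every mask and every optimizer (Theorem 1). It applies to fidelity with any fixed target state, and to the energy of nearest-neighbor Hamiltonians satisfying the free-energy condition (2) below. It assumes that $\varepsilon\ge N^{-2}$ is small and that the variance is not far below $1/L$. Our second contribution is a fixed mask that attains the same scale when the variance is $O(1/L)$ (Theorem 3).

Together, the bounds locate the precision at which freezing loses most of its power (Corollary 4). Take the Heisenberg ferromagnet on a long chain, with large $L$ and variance $\Theta(1/L)$. At error $e^{-c\log^2L}$ per qubit, training a fraction $L^{-1/2}$ of the parameters suffices. At error $e^{-C\log^2L}$, a fraction $\Omega(1/\log^6L)$ is necessary.

## 2 Background and Related Works

**Ansatz and initialization.** Write $R_G(t)=e^{-itG/2}$. For even $L$, let

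$$|\psi(\theta)\rangle=M\,U_L\cdots U_1|0^N\rangle,\qquad U_\ell=\Big(\prod_{n<N}\mathrm{CZ}_{n,n+1}\Big)\prod_{n=1}^N R_{Y_n}(\theta_{\ell,n,2})R_{X_n}(\theta_{\ell,n,1}).\tag{1}$$

Here $M$ is any fixed tensor product of single-qubit unitaries. By conditioning, this covers the random single-qubit layer of [1]. The initial vector $\theta^0$ has $2NL$ independent $\mathcal N(0,\gamma^2)$ entries.

Theorem 1 of [1] leaves the CZ pattern unspecified and prints $R_Y$ for both rotation sublayers. Consecutive $R_Y$ gates merge, so we use the two axes $R_X,R_Y$ of [2], whose scheme that theorem refines. Our lower bound uses both axes.

Conjugation by the CZ layer maps $X_n,Y_n$ to

$$X_n'=Z_{n-1}X_nZ_{n+1},\qquad Y_n'=Z_{n-1}Y_nZ_{n+1},$$

with missing neighbors omitted. We call $X_n,Y_n,X'_n,Y'_n$ the *generators centered at $n$*. Since the CZ layer squares to the identity, two layers form a *round*

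$$\Big(\prod_nR_{Y'_n}R_{X'_n}\Big)\Big(\prod_nR_{Y_n}R_{X_n}\Big).$$

Within either bracket, gates with different centers commute.

**Hamiltonians.** A *chain Hamiltonian* is $H=\sum_{n<N}h_n$, where $h_n$ acts on qubits $n,n+1$ and $\|h_n\|\le1$. Let $E_0$ be its ground energy and $E(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle$. For $A\ge1$ and $0<\alpha\le1$, we call $H$ *$(A,\alpha)$-regular* if

$$\log\operatorname{tr}e^{-\beta(H-E_0)}\le AN\beta^{-\alpha}\qquad(1\le\beta\le N).\tag{2}$$

Some condition is needed to exclude cases such as $H=0$. This one allows gapless spectra and degenerate ground states.

**Parameter freezing.** Let $\|\cdot\|_0$ count nonzero coordinates. For a Hamiltonian $H$ or a target state $\phi$, fixed independently of $\theta^0$, define

$$k_H(\varepsilon)=\min\{\|\theta-\theta^0\|_0:\ E(\theta)\le E_0+\varepsilon N\},$$

$$k_\phi(\delta)=\min\{\|\theta-\theta^0\|_0:\ |\langle\phi|\psi(\theta)\rangle|^2\ge1-\delta\},$$

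with $\min\emptyset=\infty$. A method that reaches the stated accuracy must leave at least this many parameters trainable. If it freezes and reactivates parameters, it must update at least this many distinct ones.

We write $\|\cdot\|$ for the vector or operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Logarithms are natural.

**Related works.** Three lines of work are relevant.

*(i) Parameter reduction.* Freezing and pruning of variational circuits are studied in [1, 3, 4]. Overparametrization theory [5] counts parameters in fully trainable circuits. We count the parameters needed in the presence of frozen random gates.

*(ii) Complexity of random circuits.* Combining high moments with a net of short circuits is a standard route to lower bounds [6, 7], and we follow it. For Haar-random gates, constant spectral gaps [9] and nearly linear complexity growth [10] are known. Brownian circuits at long times are treated in [8], and gaps depending on the representation appear in [11, 12]. In our setting, the gap over all nontrivial representations is only $O(\gamma^2)$ per layer, or $O(1)$ over the whole circuit. We instead prove a much larger gap for representations of high weight.

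*(iii) Compression of one-dimensional dynamics.* Our upper bound adapts the block decomposition of Osborne [13] and Haah et al. [14]. The closest precedent we know for the lower-bound scale is due to Mackay et al. [15]. They design a rapidly driven block that hides a state of circuit depth exponential in $b$ in a branch of amplitude $e^{-\Theta(b^2)}$. The same trade-off appears here. Their drive is engineered, whereas our bound holds for a typical sample of a prescribed initialization. It also allows the corrections to be placed anywhere inside the random circuit.

## 3 The Precision Cost of Frozen Parameters

We first state the limit on all freezing rules and then give a mask that attains its scale.

### 3.1 A Limit on Every Freezing Rule

**Theorem 1 (Limit of Parameter Freezing).** *For every $A,\alpha$ there are $c,\varepsilon_0>0$ with the following property. Let $N^{-2}\le\varepsilon\le\varepsilon_0$, put $Q=e^{c\sqrt{\log(1/\varepsilon)}}$, and assume $L\gamma^2\ge1/Q$. For the ansatz (1), let $k$ be either*

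- *$k_H(\varepsilon)$, for an $(A,\alpha)$-regular chain Hamiltonian $H$, or*
- *$k_\phi(\varepsilon N)$, for any state $\phi$, provided $\varepsilon N\le1/2$.*

*Then, with probability at least $1-\exp(-cN/\log^2(1/\varepsilon))$ over $\theta^0$,*

$$k\ \ge\ \frac{cN\min\{L,Q\}}{\log^3(L/\varepsilon)}.\tag{3}$$

The mask and the trained values may depend arbitrarily on $\theta^0$ and the target, and the trained angles may be large. The right side of (3) does not involve $\gamma$. In particular, reducing the variance from $1/L$ to $1/(QL)$ leaves the bound unchanged.

Appendix B derives the theorem from the following estimate, which is proved in Appendix A.

**Proposition 2 (Small-Ball Estimate).** *There are absolute constants $c_0,C_0,r_0>0$ such that the following holds. Let $r$ be an integer with $r_0\le r<N$ and $L\gamma^2\ge2^{-r}$. Set at most $NL/(32r)$ angles of (1) to deterministic values, and draw the others independently from $\mathcal N(0,\gamma^2)$. Then every density matrix $\sigma$ and every $\xi>0$ satisfy*

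$$\Pr\big[\langle\psi|\sigma|\psi\rangle\ge e^{-\xi N}\big]\le\exp\Big(2^{C_0r^2}\xi N-\frac{c_0N\min\{L,2^r\}}{r^4}\Big).$$

Informally, a block of $r$ qubits offers about $2^r$ directions in which the state can move. Small rotations reach these directions with amplitude $2^{-O(r^2)}$, so they matter when $r\lesssim\sqrt{\log(1/\varepsilon)}$.

The proof follows the purity of $T=2^{O(r^2)}$ copies of the state, averaged over the random angles. Deterministic gates preserve this purity. Each mostly random round decreases it, until it falls to $\exp(-\Omega(N2^r/r))$.

### 3.2 A Fixed Mask That Attains the Same Scale

**Theorem 3 (Cancellation of Frozen Layers).** *Assume $L\gamma^2\le\nu$ and $0<\varepsilon\le1/2$. There is an even integer*

$$m\le e^{C_\nu\sqrt{\log(1/\varepsilon)}},$$

*depending only on $\nu$ and $\varepsilon$, with the following property. Let $\phi$ be prepared by the ansatz (1) at even depth $D$, where $D+m\le L$. In the depth-$L$ ansatz, give the first $D$ layers the angles of $\phi$, and freeze all layers after the first $D+m$. The remaining $m$ layers can be assigned angles, as a function of the frozen angles, so that the output $\psi$ satisfies*

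$$\mathbb E\big[1-|\langle\phi|\psi\rangle|^2\big]\le\varepsilon^2N,\qquad \mathbb E\big|\langle\psi|H|\psi\rangle-\langle\phi|H|\phi\rangle\big|\le\varepsilon^2N$$

*for every chain Hamiltonian $H$.*

The proof is in Appendix C. By Markov's inequality, each error is at most $\varepsilon N$ with probability at least $1-\varepsilon$. The mask has $2N(D+m)$ trainable parameters however large $L$ is, and choosing it requires no prediction.

If the frozen angles were reset to zero, $m=0$ would suffice. The overhead comes from keeping their Gaussian values.

## 4 Benchmark Hamiltonians

We now apply the theorems to the model families used in [1]. Appendix D verifies the regularity claims.

**Heisenberg ferromagnet.** Let $H=-\sum_{n<N}\mathrm{SWAP}_{n,n+1}$. Up to a shift and a positive factor, this is $-\sum_n(X_nX_{n+1}+Y_nY_{n+1}+Z_nZ_{n+1})$. It is regular with $\alpha=1/4$ and an absolute constant $A$. Its ground state $|0^N\rangle$ is prepared exactly at depth $D=2$, for every $M$.

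**Corollary 4 (Optimal Scale and Precision Threshold).** *Take this Hamiltonian and $\gamma^2=\nu/L$ with $\nu>0$ fixed. There are constants $c,C,\varepsilon_0>0$, depending only on $\nu$, such that each bound below holds with probability at least $1-\varepsilon-\exp(-cN/\log^2(1/\varepsilon))$.*

1. *If $N^{-2}\le\varepsilon\le\varepsilon_0$ and $e^{C\sqrt{\log(1/\varepsilon)}}\le L\le1/\varepsilon$, then*
$$k_H(\varepsilon)=N\exp\big(\Theta(\sqrt{\log(1/\varepsilon)})\big).$$
2. *If $L$ is sufficiently large and $N\ge e^{C\log^2L}$, then*
$$\frac{k_H(\varepsilon)}{2NL}\le L^{-1/2}\ \text{ at }\varepsilon=e^{-c\log^2L},\qquad \frac{k_H(\varepsilon)}{2NL}\ge\frac{c}{\log^6L}\ \text{ at }\varepsilon=e^{-C\log^2L}.$$

*Proof.* Theorem 3 gives $k_H(\varepsilon)\le2N(m+2)$, and Theorem 1 applies once $Q\ge1/\nu$. In part 1, the denominator of (3) is $O(\log^3(1/\varepsilon))$ and is absorbed into the exponent. In part 2, choose $c$ so that $m\le L^{1/3}$ at the first precision, and $C$ so that $Q\ge L$ at the second. ∎

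For even $N$, taking $L=N$ and $\varepsilon=1/N$ gives the example in the abstract.

**Transverse-field Ising model.** Let $H=-J\sum Z_nZ_{n+1}-h\sum X_n$, with fixed $(J,h)\ne(0,0)$ scaled so that $\|h_n\|\le1$. This Hamiltonian is regular with $\alpha=1$, including at the critical point. Theorem 1 therefore applies, as does the lower bound in part 2 of the corollary, with constants depending also on $J,h$.

**Other ground states.** The fidelity bound needs no condition on a Hamiltonian. For large $N$ and variance $\Theta(1/L)$, reaching fidelity $1/2$ with any prescribed state requires, with high probability,

$$\Omega\Big(N\min\{L,e^{c\sqrt{\log N}}\}\big/\log^3(NL)\Big)$$

trainable parameters. This includes antiferromagnetic and molecular ground states, when they are sought with the ansatz (1).

## 5 Conclusion

For the Gaussian-initialized chain ansatz, we bounded the number of parameters needed to compensate for frozen gates from both sides. For the Heisenberg ferromagnet in the depth range of Corollary 4, the answer is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ per qubit. A better predictor cannot remove this cost, while resetting frozen angles to zero does.

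The constants in the two exponents do not match. Those in the lower bound are also far too weak to constrain the 30-qubit experiments of [1]. Theorem 3 constructs compensating angles without showing that gradient descent finds them. Other circuit geometries remain open.

## Appendix A: Proof of Proposition 2

### A.1 The Group of a Block

Put $d=2^r$. Choose $B=\lfloor N/(r+1)\rfloor\ge N/(4r)$ disjoint blocks of $r+1$ consecutive qubits, and label the qubits of each block $0,\dots,r$. The *block gates* in a round are the rotations about $X_n,Y_n$ for $1\le n\le r$ and about $X_n',Y_n'$ for $1\le n<r$. They act inside the block.

Represent $SU(d)$ on the block by

$$\pi_0(g)=|0\rangle\langle0|\otimes g+|1\rangle\langle1|\otimes Y^{\otimes r}\bar gY^{\otimes r}.$$

A Pauli string $P$ on qubits $1,\dots,r$ with $|P|$ nonidentity factors satisfies $Y^{\otimes r}\bar PY^{\otimes r}=(-1)^{|P|}P$. Hence $\pi_0$ sends $R_P(t)$ to $R_P(t)$ if $|P|$ is odd, and to $R_{Z_0P}(t)$ if $|P|$ is even. The block gates are therefore the images of rotations about the $4r-2$ *basic strings*

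$$X_n,\ Y_n\ \ (1\le n\le r),\qquad X_1Z_2,\ Y_1Z_2,\qquad X_n',\ Y_n'\ \ (2\le n<r).$$

**Lemma 5.** *There are basic strings $G_1,\dots,G_s$, with $s=O(r)$, and a number $\omega=2^{-O(r^2)}\le1$ with the following property. Put $W(t)=R_{G_1}(t_1)\cdots R_{G_s}(t_s)$ and $O(t)=W(t)X_1W(t)^\dagger$. For every traceless Hermitian $\Lambda$, a uniform $t\in[-1/d,1/d]^s$ satisfies*

$$\Pr\big[|\operatorname{tr}\Lambda O(t)|\ge\omega\|\Lambda\|_2/\sqrt d\,\big]\ge1/2.$$

*Proof.* We first choose the sequence so that, with unrestricted angles, $O(t)$ can equal any nonidentity Pauli string up to sign.

Euler rotations give every single-qubit unitary. Thus, for each set $\{n-2,n-1,n\}$ with $3\le n\le r$, and for $\{1,2\}$, a fixed word of bounded length can implement the identity or $R_{P'}(\pi/2)$ for any string $P'$ with exactly that support. Conjugation by this rotation maps a string $P$ that anticommutes with $P'$ to a multiple of $PP'$.

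Given $P\ne I$, clear its sites in the order $n=r,\dots,2$, using the set that ends at $n$. Nothing is needed if $P_n=I$. Otherwise proceed as follows.

- If $P$ is trivial on the other sites of the set, first use any anticommuting $P'$. The result is nontrivial on the whole set.
- Choose $P'_n=P_n$, and choose the other factors of $P'$ so that it anticommutes with $P$. The resulting string is nonidentity and is trivial at site $n$.

A final rotation of qubit 1 gives $\pm X_1$. Inverting this word defines $W$.

Since $\sum_P(\operatorname{tr}\Lambda P)^2=d\|\Lambda\|_2^2$, the function $f(t)=\operatorname{tr}\Lambda O(t)$ has $\max|f|\ge\|\Lambda\|_2/\sqrt d$. It is a trigonometric polynomial of degree at most one in each variable. For such a polynomial $g$ in one variable, $0<\eta\le1$, and uniform $t\in[-1/d,1/d]$,

$$\Pr\big[|g(t)|<(\eta/d)^2\max|g|/120\big]\le\eta.\tag{4}$$

Indeed, a set of larger probability contains three points $t_1,t_2,t_3$ at mutual distance at least $\eta/(2d)$. The interpolation formula

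$$g(t)=\sum_ig(t_i)\prod_{j\ne i}\frac{\sin((t-t_j)/2)}{\sin((t_i-t_j)/2)}$$

gives $\max|g|\le12\pi^2(d/\eta)^2\max_i|g(t_i)|$, which is a contradiction because $12\pi^2<120$.

Start from a maximizer of $|f|$ and replace its coordinates by random ones, one at a time. Applying (4) with $\eta=1/(2s)$ at each step proves the lemma with $\omega=(480s^2d^2)^{-s}$. ∎

### A.2 A Gap at High Weight

Identify a highest weight $\lambda$ of $SU(d)$ with a traceless real diagonal matrix with nonincreasing entries. Set

$$\lambda_*=100d^4/\omega^2=2^{O(r^2)}.$$

The next lemma is a quantitative subelliptic estimate in the spirit of [16]. Its first step uses coherent states [17]. Its second is a telescoping argument of the kind used for the detectability lemma [18].

**Lemma 6.** *Let $\pi$ be an irreducible unitary representation with $\|\lambda\|_2\ge\lambda_*$. Let $\mathcal E$ be the product, in any order, of the operators $\mathbb E_{t\sim\mathcal N(0,\gamma^2)}\pi(R_G(t))$ over all basic strings $G$. Then*

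$$\|\mathcal E\|^2\le1-\kappa,\qquad\kappa=c_1r^{-3}\min\{1,\gamma^2d^2\},$$

*for an absolute constant $0<c_1\le1$.*

*Proof.* Fix a unit vector $v$. Write $\pi(e^{-iO})=e^{-iJ(O)}$, and extend $J$ complex-linearly.

*Step 1: a short word with small angles moves $v$.* Let $e$ be a unit highest-weight vector. By Schur orthogonality,

$$(\mathcal Vv)(g)=\sqrt{\dim\pi}\,\langle\pi(g)e,v\rangle$$

defines an isometry into $L^2(SU(d))$. For a conjugate $O$ of $X_1$, put $f_O(g)=\operatorname{tr}(g\lambda g^\dagger O)$. Let $E_{ab}$ denote the matrix units. Raising operators annihilate $e$, so

$$(J(O)-f_O(g))\,\pi(g)e=\sum_{a<b}(g^\dagger Og)_{ba}\,\pi(g)J(E_{ba})e.$$

We have $\|J(E_{ba})e\|^2=\lambda_a-\lambda_b$ and $\|O\|_2^2=d$. Cauchy–Schwarz and Schur orthogonality therefore give

$$\|\mathcal VJ(O)-f_O\mathcal V\|^2\le d\sum_{a<b}(\lambda_a-\lambda_b)\le d^3\|\lambda\|_2.$$

Let $\tau_0=2\sqrt d/(\omega\|\lambda\|_2)$. By Duhamel's formula, every $|\tau|\le\tau_0$ satisfies

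$$\|\mathcal Ve^{-i\tau J(O)}-e^{-i\tau f_O}\mathcal V\|\le\tau_0\sqrt{d^3\|\lambda\|_2}\le1/5.\tag{5}$$

Draw $O=O(t)$ as in Lemma 5, and draw $\tau$ uniformly from $[-\tau_0,\tau_0]$. For each $g$, we have $\tau_0|f_O(g)|\ge2$ with probability at least $1/2$. On that event,

$$\mathbb E_\tau|e^{-i\tau f_O(g)}-1|^2=2-2\frac{\sin(\tau_0f_O(g))}{\tau_0f_O(g)}\ge1.$$

Thus $\mathbb E\|(e^{-i\tau f_O}-1)\mathcal Vv\|^2\ge1/2$. By (5), some $t,\tau$ satisfy

$$\|\pi(e^{-i\tau O(t)})v-v\|\ge1/\sqrt2-1/5>1/2.\tag{6}$$

The element $e^{-i\tau O(t)}=W(t)R_{X_1}(2\tau)W(t)^\dagger$ is a product of $2s+1$ basic rotations, each with angle at most $1/d$ in absolute value.

*Step 2: averaging contracts $v$.* Let $\mathcal E_j=e^{-\gamma^2J(G)^2/8}$ be the $j$th factor applied, with basic string $G$. Put $v_0=v$, $v_j=\mathcal E_jv_{j-1}$, and

$$\eta_j=\|v_{j-1}\|^2-\|v_j\|^2,\qquad\eta=\sum_j\eta_j=1-\|\mathcal Ev\|^2.$$

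Since $0\preceq\mathcal E_j\preceq I$, we have $\|v_j-v_{j-1}\|^2\le\eta_j$. Hence $\|v_j-v\|\le\sqrt{4r\eta}$.

Let $\mu=\max\{1,1/(\gamma d)\}$. For real $y$ and $|t|\le1/d$,

$$|e^{-ity}-1|^2\le8\mu^2(1-e^{-\gamma^2y^2}).$$

Applying this to the spectrum of $J(G)/2$ shows that $\pi(R_G(t))$ moves $v_{j-1}$ by at most $\mu\sqrt{8\eta_j}$. It therefore moves $v$ by at most $7\mu\sqrt{r\eta}$. Now (6) gives $1/2\le7(2s+1)\mu\sqrt{r\eta}$, which proves the lemma. ∎

### A.3 Many Copies of a Pure State Avoid Low Weights

Set

$$T=\lceil6000\,d^3\lambda_*^2\rceil=2^{O(r^2)},\qquad u=\lfloor e^{-24}d/12\rfloor,$$

and take $r_0$ large enough that $u\ge3$.

Operators on $T$ copies of the chain form a Hilbert space under the Hilbert–Schmidt inner product. This space is a tensor product over the blocks and the leftover qubits. On the factor of block $b$, the group $SU(d)$ acts by conjugation with $\pi_0(g)^{\otimes T}$. Let $\Pi_b$ project onto its irreducible components with $\|\lambda\|_2<\lambda_*$. For a set $\mathcal B$ of blocks, put

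$$\Gamma_{\mathcal B}=\bigotimes_{b\in\mathcal B}\big(\Pi_b+e^{-u}(I-\Pi_b)\big),$$

with the identity on the other factors.

**Lemma 7.** *Every mixture $\rho$ of states $|\psi\rangle\langle\psi|^{\otimes T}$ satisfies $\langle\rho,\Gamma_{\mathcal B}\rho\rangle\le e^{-u|\mathcal B|/2}$.*

The states $\psi$ may be arbitrarily entangled across blocks. This is what allows arbitrary trained gates in Theorem 1.

*Proof.* By convexity, assume $\rho=|\psi\rangle\langle\psi|^{\otimes T}$.

*Step 1: reduction to a classical probability.* Let $\Sigma=\{+,-\}\times\{1,\dots,d\}$. For $g\in SU(d)$, the vectors

$$|+,a\rangle=|0\rangle\otimes g|a\rangle,\qquad|-,a\rangle=|1\rangle\otimes Y^{\otimes r}\bar g|a\rangle$$

form an orthonormal basis of a block. They have weights $\pm e_a$ for the diagonal torus conjugated by $g$, where $e_a$ is the $a$th coordinate vector. For Haar-random $g$,

$$\mathbb E\sum_{x\in\Sigma}|x\rangle\langle x|^{\otimes2}=\sum_{z=0,1}|zz\rangle\langle zz|\otimes\frac{I+\mathrm{SWAP}}{d+1}\preceq\frac2dI.$$

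Tensor this inequality over $\mathcal B$. It follows that we can choose one basis per block so that the outcome distribution $p$ of $\psi$ on $\Sigma^{\mathcal B}$ has $\sum_xp(x)^2\le(2/d)^{|\mathcal B|}$. Let $f$ be the density of $p$ relative to the uniform measure. With all $L^q$ norms taken in uniform probability measures,

$$\|f\|_{L^1}=1,\qquad\|f\|_{L^2}^2\le4^{|\mathcal B|}.\tag{7}$$

For $\mathbf x\in\Sigma^T$, let $n(\mathbf x)\in\mathbb Z^d$ be the sum of the weights of its letters. The operator $|\mathbf x\rangle\langle\mathbf y|$ has weight $n(\mathbf x)-n(\mathbf y)$, modulo the all-ones vector. The weights of an irreducible representation lie in the convex hull of the permutations of its highest weight. The range of $\Pi_b$ therefore lies in the span of those $|\mathbf x\rangle\langle\mathbf y|$ for which

$$\big|(n(\mathbf x)-n(\mathbf y))_a-(n(\mathbf x)-n(\mathbf y))_d\big|\le2\lambda_*\quad\text{for all }a.\tag{8}$$

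Let $F_{\mathbf y}(\mathbf x)$ be $e^{-u}$ plus the indicator of (8). Expanding $\rho$ in these bases gives

$$\langle\rho,\Gamma_{\mathcal B}\rho\rangle\le\mathbb E\prod_{b\in\mathcal B}F_{\mathbf y_b}(\mathbf x_b).\tag{9}$$

Here $x^1,\dots,x^T,y^1,\dots,y^T$ are independent samples of $p$, and $\mathbf x_b,\mathbf y_b$ list their letters at block $b$.

*Step 2: an inequality for one block.* Put $\eta=u/(6T)$ and $q=1/(1-\eta)$. We claim that, for every $\mathbf y$ and all nonnegative functions $f_i$ on $\Sigma$,

$$\mathbb E_{\mathbf x\text{ uniform}}\Big[F_{\mathbf y}(\mathbf x)\prod_{i=1}^Tf_i(x^i)\Big]\le2e^{-u}\prod_{i=1}^T\|f_i\|_{L^q}.\tag{10}$$

By homogeneity, assume each $f_i$ is a probability density. Let $D_i=\mathbb E[f_i\log f_i]\ge0$ be its relative entropy. Jensen's inequality gives $\|f_i\|_{L^q}\ge e^{\eta D_i}\ge1$. If $\sum_iD_i\ge6T$, the right side of (10) is at least 2, and the claim follows.

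Otherwise, at least $T/2$ indices have $D_i\le12$. Call them *good*. It suffices to show that (8) has probability at most $e^{-u}$ when the $x^i$ are drawn independently with densities $f_i$.

For good $i$, the set $S_i=\{f_i\ge1/2\}$ has probability at least $1/2$ under $f_i$. Data processing for relative entropy gives

$$12\ge\tfrac12\log(2d/|S_i|)-\log2.$$

So $|S_i|\ge e^{-24}d/2$, and the letters in $S_i$ carry at least $2u+1$ different labels $a$.

Let $n_0=\lfloor T/(16d^2)\rfloor$. We choose disjoint sets $I_1,\dots,I_u$ of $n_0$ good indices each, and letters $z_j,z_j'$, with two properties:

- Both $z_j$ and $z_j'$ lie in $S_i$ for every $i\in I_j$.
- The $2u$ letters have distinct labels, all different from $d$.

This can be done greedily. At every step at least $T/4$ good indices remain, and each has an admissible pair of letters. There are at most $4d^2$ pairs, so some pair is shared by $n_0$ indices.

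Each letter of $S_i$ has probability at least $1/(4d)$. For $i\in I_j$, we can therefore generate $x^i$ as follows: with probability $1/(2d)$ toss a fair coin between $z_j$ and $z_j'$, and otherwise sample from a residual distribution. Let $m_j\sim\mathrm{Bin}(n_0,1/(2d))$ count the coins in $I_j$.

Condition on which samples are coins and on the values of all other samples. Then $n(\mathbf x)_d$ is fixed. The coordinates of $n(\mathbf x)$ at the labels of $z_1,\dots,z_u$ are independent $\mathrm{Bin}(m_j,1/2)$ variables, up to signs and shifts. Condition (8) confines each to at most $5\lambda_*$ values, and each value has probability at most $(m_j+1)^{-1/2}$.

The $m_j$ are independent, and $\mathbb E(m_j+1)^{-1}\le2d/(n_0+1)\le32d^3/T$. Hence

$$\Pr[(8)]\le\big(5\lambda_*\sqrt{32d^3/T}\,\big)^u\le e^{-u}.$$

This proves (10).

*Step 3: all blocks.* Fix the $y^i$ in (9), and write the remaining expectation using the density $\prod_if(x^i)$. Apply (10) to one block at a time. Each application replaces the current functions by their $L^q$ norms in that block's variable. The result is at most $(2e^{-u})^{|\mathcal B|}\|f\|_{L^q}^T$.

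Interpolation in (7) gives $\|f\|_{L^q}\le4^{\eta|\mathcal B|}$. Since $u\ge3$,

$$\langle\rho,\Gamma_{\mathcal B}\rho\rangle\le\big(2e^{-u}4^{u/6}\big)^{|\mathcal B|}\le e^{-u|\mathcal B|/2}.\qquad∎$$

### A.4 Decay of Purity

At any point of the circuit, let $\rho=\mathbb E|\psi\rangle\langle\psi|^{\otimes T}$ and $x=-\log\|\rho\|_2^2$. Initially $x=0$. Each gate acts on $\rho$ as an average of unitary conjugations, so $x$ never decreases.

Call a block *free* in a round if all its block gates have random angles. At most $BL/8$ angles are deterministic. Thus at least $L/4$ of the $L/2$ rounds have a set $\mathcal B$ of at least $B/2$ free blocks.

Consider such a round. Move the block gates of $\mathcal B$ to the end of the unprimed bracket and to the start of the primed bracket. This only exchanges commuting gates. These block gates are now consecutive, and their average is a tensor product $\bigotimes_{b\in\mathcal B}\mathcal E_b$.

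Put $\vartheta=\kappa/u\le1$. Applying Lemma 6 to each irreducible component gives

$$\mathcal E_b^\dagger\mathcal E_b\preceq\Pi_b+e^{-\kappa}(I-\Pi_b),\qquad\text{so}\qquad\bigotimes_{b\in\mathcal B}\mathcal E_b^\dagger\mathcal E_b\preceq\Gamma_{\mathcal B}^{\vartheta}.$$

By Jensen's inequality and Lemma 7, the purity after these gates is at most

$$\langle\rho,\Gamma_{\mathcal B}^\vartheta\rho\rangle\le\|\rho\|_2^{2(1-\vartheta)}\langle\rho,\Gamma_{\mathcal B}\rho\rangle^\vartheta\le\|\rho\|_2^{2(1-\vartheta)}e^{-\vartheta uB/4}.$$

Each such round therefore takes $x$ to at least $(1-\vartheta)x+\vartheta uB/4$. At the end of the circuit,

$$x\ge\frac{uB}4\big(1-e^{-\vartheta L/4}\big)\ge\frac B8\min\{u,\kappa L/4\}\ge\frac{2c_0N\min\{L,d\}}{r^4}.$$

The last step uses $\kappa L\ge c_1r^{-3}\min\{L,d\}$, which follows from $L\gamma^2\ge1/d$. Finally,

$$\mathbb E\langle\psi|\sigma|\psi\rangle^T=\operatorname{tr}(\sigma^{\otimes T}\rho)\le\|\rho\|_2=e^{-x/2}.$$

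Markov's inequality and $T\le2^{C_0r^2}$ prove Proposition 2. ∎

## Appendix B: Proof of Theorem 1

Take $r=\lceil c_2\sqrt{\log(1/\varepsilon)}\rceil$, where $c_2$ and $\varepsilon_0$ are small enough that $2^{C_0r^2}\le\varepsilon^{-\alpha/4}$ and $r_0\le r<N$. For $c\le c_2\log2$ we have $Q\le2^r$, so $L\gamma^2\ge2^{-r}$.

Put $K=c_0N\min\{L,2^r\}/r^4$, and let $k_0$ be the right side of (3). For small $c$, we have $k_0\le NL/(32r)$. Suppose some $\theta$ with $\|\theta-\theta^0\|_0\le k_0$ reaches the required accuracy. Enlarge its set of changed coordinates to size $\lfloor k_0\rfloor$.

**Rounding.** Round these coordinates, modulo $2\pi$, to a fixed grid of at most $20L^2/\varepsilon$ points. Each moves by at most $\varepsilon/(6L^2)$.

The forward light cone of a gate meets at most $2L+2\le3L$ terms of $H$, so $|\partial_jE|\le3L$. With at most $2NL$ rounded coordinates, the energy changes by at most $\varepsilon N$. The partial derivatives of a fidelity are at most 1 in absolute value, so the fidelity changes by at most $\varepsilon N/2$.

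**Reduction to an overlap.** Let $\psi$ be the rounded state. In the fidelity case, take $\sigma=|\phi\rangle\langle\phi|$. Since $\varepsilon N\le1/2$,

$$\langle\psi|\sigma|\psi\rangle\ge1-\tfrac32\varepsilon N\ge e^{-3\varepsilon N}.$$

In the energy case, let $\sigma$ be the Gibbs state at $\beta=\varepsilon^{-1/2}\le N$. Jensen's inequality and (2) give

$$\langle\psi|\sigma|\psi\rangle\ge\exp(-2\beta\varepsilon N-AN\beta^{-\alpha}).$$

In both cases the overlap is at least $e^{-\xi N}$ with $\xi=3A\varepsilon^{\alpha/2}$. For small $\varepsilon_0$,

$$2^{C_0r^2}\xi N\le3A\varepsilon^{\alpha/4}N\le K/3.$$

By Proposition 2, each fixed choice of coordinates and grid values achieves this overlap with probability at most $e^{-2K/3}$.

**Union bound.** The logarithm of the number of choices is at most

$$k_0\log\Big(\frac{2eNL}{k_0}\cdot\frac{20L^2}\varepsilon\Big)=O\Big(c\log\frac1c\Big)\cdot\frac{N\min\{L,Q\}}{\log^2(1/\varepsilon)}.$$

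Since $r^4=O(\log^2(1/\varepsilon))$, this is at most $K/3$ for small $c$. Hence $\Pr[k\le k_0]\le e^{-K/3}\le\exp(-cN/\log^2(1/\varepsilon))$. ∎

## Appendix C: Proof of Theorem 3

A *Gaussian circuit with $S$ sublayers* is a product of $S$ sublayers of generator rotations with independent $\mathcal N(0,\gamma^2)$ angles. Within a sublayer, the gates commute and have distinct centers. A round has four sublayers. Deleting gates or inverting the circuit preserves this class.

### C.1 Locality

Deterministic Lieb–Robinson bounds depend on the sum of the absolute angles on a wire, which can be of order $\sqrt L$. Orthogonality of Pauli paths, as used in [19], gives a bound in terms of the total variance.

**Lemma 8.** *Let $V$ be a Gaussian circuit with $S\gamma^2\le\tau$, and let $O$ be a Pauli string supported in $\{n-1,n,n+1\}$. Let $V_\Delta$ retain only the gates centered within distance $\Delta$ of $n$. Then*

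$$\mathbb E\|V^\dagger OV-V_\Delta^\dagger OV_\Delta\|\le\zeta(\Delta,\tau):=48\sum_{\ell\ge\lfloor\Delta/2\rfloor}\sqrt{(80\tau)^\ell/\ell!}.$$

*Proof.* Expand the conjugation one gate at a time. A gate that commutes with the current string does nothing. Any other gate either keeps the string, with coefficient $\cos\theta_j$, or *fires* and multiplies it by the generator, with coefficient $\sin\theta_j$ up to a phase.

Distinct paths have orthogonal coefficients, because their product is odd in some angle. The mean squared coefficients are the path probabilities of a Markov chain. In this chain, each gate fires with conditional probability at most $\gamma^2$.

Compare $V_{\Delta+1}$ with $V_\Delta$. Call a path *bad* if its current string anticommutes with a gate at distance $\Delta+1$ when that gate's position in the circuit is reached. All other paths contribute identically to the two expansions. The bad paths therefore have the same total probability $p$ in both.

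A gate that anticommutes with the current string must anticommute with $O$ or with a previously fired generator. Tracing backwards, a bad path contains a chain of $\ell=\lfloor\Delta/2\rfloor$ fired gates, starting from $O$, in which consecutive operators anticommute. These gates lie in successively later sublayers of the expansion, and consecutive centers differ by at most 2. Thus

$$p\le\binom S\ell5^\ell\gamma^{2\ell}\le(5\tau)^\ell/\ell!.$$

By orthogonality, the difference of the two conjugates has mean squared normalized Hilbert–Schmidt norm at most $4p$. It acts on at most $2\Delta+5$ qubits, so its mean operator norm is at most $2^{\Delta+4}\sqrt p$. Summing over successive radii proves the lemma. ∎

### C.2 Exact Compilation on a Window

We use recursive Cartan decomposition, following [20, 21]. The required fact is the following [22, Chapter V]. Suppose a compact connected Lie group has an involution whose $+1$ and $-1$ eigenspaces on the Lie algebra are $\mathfrak k$ and $\mathfrak m$. Let $\mathsf K$ be the connected subgroup with Lie algebra $\mathfrak k$, and let $\mathfrak a$ be maximal abelian in $\mathfrak m$. Then the group equals $\mathsf K\exp(\mathfrak a)\mathsf K$.

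**Lemma 9.** *Let $\mathcal G$ be a set of nonidentity Pauli strings on $w$ qubits. Every product of rotations about strings in $\mathcal G$ equals such a product with at most $2\cdot32^w$ factors.*

*Proof.* Let $\mathcal P$ be the closure of $\mathcal G$, up to signs, under conjugation by $R_G(\pi/2)$ for $G\in\mathcal G$. Each element is reached in fewer than $4^w$ steps. A rotation about it therefore costs at most $2\cdot4^w$ rotations from $\mathcal G$.

For $P\in\mathcal P$, the rotation $R_P(\pi/2)$ is a product of rotations $R_G(\pm\pi/2)$, so it also preserves $\mathcal P$. Hence the span of $i\mathcal P$ is a Lie algebra.

A linear combination of Pauli strings commutes with a given Pauli string only if each of its terms does. Consequently, a subalgebra of $\mathfrak{su}(2^w)$ spanned by Pauli strings has a center spanned by Pauli strings. That center generates a torus, so the connected group of the subalgebra is compact.

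Conjugation by a Pauli string is an involution of this group, and both $\mathfrak k$ and $\mathfrak m$ are spanned by Pauli strings. By the same observation, a maximal commuting set of strings in $\mathfrak m$ spans a maximal abelian subspace. This set has at most $2^w$ elements. Each group element is therefore a product of two elements of $\mathsf K$ and at most $2^w$ rotations from $\mathcal P$.

Apply this recursively with the involutions given by $X_1,Z_1,\dots,X_w,Z_w$. After $2w$ steps the remaining algebra is zero. In total, at most $4^w2^w$ rotations from $\mathcal P$ are used. ∎

### C.3 Approximating the Inverse of the Frozen Circuit

Constants in the rest of this appendix may depend on $\nu$. For a large integer $r$, put

$$w=4r+4,\qquad s=\lceil4\nu2^r\rceil,\qquad m=8s\cdot32^w=2^{O(r)}.$$

Since $L\ge m\ge\nu2^r$, we have $\gamma^2\le2^{-r}$. Let $F$ be the product of the frozen layers, and let $V=F^\dagger$. Split $V$ into at most $s$ time slabs, each with at most $\lfloor2^{-r}/\gamma^2\rfloor$ sublayers.

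**One slab.** Let $U$ be a slab. Cut every bond $(x,x+1)$ with $x$ divisible by $w$, and call the gates centered at $x$ or $x+1$ *cut gates*. Deleting them leaves a unitary $U_0$ that is a tensor product over windows of at most $w$ qubits.

Let $U_{0,<j}$ be the part of $U_0$ preceding cut gate $j$. In the interaction picture,

$$U=U_0\Omega,\qquad\Omega=\prod_{j\text{ cut}}R_{O_j}(\theta_j),\qquad O_j=U_{0,<j}^\dagger G_jU_{0,<j},$$

with the product in circuit order. Define $\widehat O_j$ by keeping only those gates of $U_{0,<j}$ whose centers are within distance $2r$ of the center of gate $j$. Define $\widehat\Omega$ from the $\widehat O_j$ in the same way, and set $\widehat U=U_0\widehat\Omega$.

The operators $\widehat O_j$ of the cut at $x$ act within $[x-2r-1,x+2r+2]$. These windows are disjoint and have at most $w$ qubits. Thus $\widehat U$ consists of two tiers of disjoint window unitaries. Each window unitary is a product of generator rotations inside its window, and depends only on the angles of gates inside that window.

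Condition on the angles of $U_0$. Both $O_j$ and $\widehat O_j$ are then fixed Hermitian unitaries, and

$$\mathbb E_{\theta_j}\big[R_{O_j}(\theta_j)^\dagger R_{\widehat O_j}(\theta_j)\big]=I+\mathbb E[\sin^2(\theta_j/2)]\,(O_j\widehat O_j-I).$$

Averaging the cut angles from the innermost factor outwards gives

$$\|\mathbb E[\Omega^\dagger\widehat\Omega]-I\|\le\frac{\gamma^2}4\sum_j\|O_j-\widehat O_j\|.$$

Suppose the gates have at most $N'$ distinct centers. Then the cut gates have total variance at most $N'2^{-r}$. Averaging over $U_0$ and using Lemma 8, we obtain, for every unit vector $\chi$ independent of the slab,

$$\mathbb E\|(U-\widehat U)\chi\|^2=2-2\operatorname{Re}\mathbb E\langle\chi|\Omega^\dagger\widehat\Omega|\chi\rangle\le N'\zeta(2r,2^{-r})\le N'2^{-r^2/2+O(r)}.$$

**All slabs.** Let $\widehat V$ be the product of the approximated slabs. The slabs are independent and $s=O(2^r)$. Telescoping and Minkowski's inequality give, for every fixed unit vector $\chi$,

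$$\mathbb E\|(V-\widehat V)\chi\|^2\le N'2^{-r^2/2+O(r)}.\tag{11}$$

This also holds when a fixed set of gates is deleted before the construction.

One round of (1) can apply one generator rotation in each of several disjoint windows, with all other angles zero. By Lemma 9, the at most $2s$ tiers of $\widehat V$ can therefore be implemented exactly in $m$ layers. These are the angles we assign.

### C.4 Fidelity and Energy

Write $\phi=M\chi$, where $\chi$ is the output of the first $D$ layers. Then $\psi=MF\widehat V\chi$, so (11) gives

$$\mathbb E\big[1-|\langle\phi|\psi\rangle|^2\big]\le\mathbb E\|\psi-\phi\|^2\le N2^{-r^2/2+O(r)}.$$

For the energy, fix $n$ and put $O=M^\dagger h_nM$. This is a combination of at most 16 Pauli strings on qubits $n,n+1$, with coefficients of modulus at most 1. Set $\Delta=2r^2$ and $\Delta'=\Delta+1+2sw$. Write $O_\Delta=F_\Delta^\dagger OF_\Delta$, and define $O_{\Delta'}$ likewise. By Lemma 8, for large $r$ both differ from $F^\dagger OF$ by at most $16\,\zeta(2r^2,2\nu)\le2^{-r^2}$ in mean operator norm.

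Let $\widetilde V$ be constructed like $\widehat V$, after deleting all gates centered farther than $\Delta'$ from $n$. Each tier enlarges a support by at most $w$ on either side. The window unitaries in the light cone of $O_\Delta$ are therefore the same in the two constructions, and

$$\widehat V^\dagger O_\Delta\widehat V=\widetilde V^\dagger O_\Delta\widetilde V.$$

Start from $\langle\psi|h_n|\psi\rangle=\langle\chi|\widehat V^\dagger F^\dagger OF\widehat V|\chi\rangle$. Replace $F^\dagger OF$ by $O_\Delta$, then $\widehat V$ by $\widetilde V$, and then $O_\Delta$ by $O_{\Delta'}$. The total mean error is at most $3\cdot2^{-r^2}$. The result is the expectation of $O$ in the state $F_{\Delta'}\widetilde V\chi$.

Apply (11) to the truncated circuit, for which $N'\le2\Delta'+1=2^{O(r)}$. It shows that this state has mean distance at most $2^{-r^2/4+O(r)}$ from $\chi$. Hence

$$\mathbb E\big|\langle\psi|h_n|\psi\rangle-\langle\phi|h_n|\phi\rangle\big|\le2^{-r^2/4+O(r)}.$$

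Summing over $n$ and taking $r=\lceil C\sqrt{\log(1/\varepsilon)}\rceil$, with $C$ large in terms of $\nu$, proves Theorem 3. ∎

## Appendix D: Regularity of the Benchmark Hamiltonians

**Heisenberg ferromagnet.** Here $H-E_0=\sum_n(I-\mathrm{SWAP}_{n,n+1})$. On a segment of $\ell\ge2$ sites, this operator has a kernel of dimension $\ell+1$ and spectral gap $2(1-\cos(\pi/\ell))\ge4/\ell^2$ [23].

Take $\ell=\lfloor\beta^{1/3}\rfloor$, and split the chain into at most $2N/\ell$ segments of length at most $\ell$. Dropping the positive terms between segments increases the partition function. Therefore

$$\log\operatorname{tr}e^{-\beta(H-E_0)}\le\frac{2N}\ell\log\big(\ell+1+2^\ell e^{-4\beta/\ell^2}\big)\le\frac{2N}\ell\log(\ell+2)=O(N\beta^{-1/4}).$$

**Transverse-field Ising model.** By the Jordan–Wigner solution [24], $H-E_0$ consists of $N$ free fermionic modes with energies $2s_j$. The $s_j$ are the singular values of the $N\times N$ bidiagonal matrix with diagonal $h$ and superdiagonal $J$.

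Its Gram matrix is a rank-one perturbation of a tridiagonal Toeplitz matrix with eigenvalues

$$J^2+h^2+2Jh\cos\frac{\pi j}{N+1}\ \ge\ g^2\sin^2\frac{\pi j}{N+1},\qquad g=\max\{|J|,|h|\}.$$

By eigenvalue interlacing,

$$\log\operatorname{tr}e^{-\beta(H-E_0)}\le\log2+\sum_{j=1}^Ne^{-2\beta g\sin(\pi j/(N+1))}\le\log2+\frac{N+1}{2\beta g}.$$

For $\beta\le N$, this is at most $(1+1/g)N/\beta$, which is (2) with $\alpha=1$. ∎
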